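# Central Limit Theorem for Two-Timescale Stochastic Approximation When the Iterates Choose the Sampler: Theory and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-timescale stochastic approximation (TTSA) has a smaller limiting covariance when it is driven by a more efficient Markov chain (Hu, Doshi and Eun, 2024). We ask whether this performance ordering survives when the current iterate decides which of several unbiased samplers is used. For rules that follow a fine periodic pattern in the iterate, we prove a central limit theorem (CLT) whose noise covariance is the effective matrix of a homogenization problem. This matrix depends on the Lévy areas of the samplers, which efficiency ordering ignores. Within a convex family of samplers with nonzero covariances, such feedback is never worse than the time-averaged covariance if and only if all the areas coincide. On four data points, switching among samplers that are all at least as efficient as i.i.d. sampling makes momentum SGD worse by an arbitrarily large factor. Feedback can also help: an arbitrarily small fraction of shuffled steps makes both limiting covariances arbitrarily small. Finally, we prove a trace inequality that limits what an arbitrary measurable rule can gain on the fast timescale.

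## 1 INTRODUCTION

TTSA searches for a root $z^*=(x^*,y^*)$ of $\bar h(z)=\sum_{i\in\Xi}\mu_i h(z,i)$, where $h=(h_1,h_2)$ and $\mu$ is a positive probability vector on a finite set $\Xi$. It runs the recursion

$$
x_{n+1}=x_n+\beta_{n+1}h_1(x_n,y_n,\xi_{n+1}),\qquad y_{n+1}=y_n+\gamma_{n+1}h_2(x_n,y_n,\xi_{n+1}),\tag{1}
$$

with $\beta_n=o(\gamma_n)$. Momentum SGD, gradient descent ascent and gradient-based temporal difference learning all have this form.

We call an irreducible transition matrix with stationary law $\mu$ a *sampler*. Periodic matrices, such as single shuffling, are allowed. A sampler $Z$ is *more efficient* than $W$, written $W\preceq Z$, if the asymptotic variances satisfy $\sigma_Z^2(f)\le\sigma_W^2(f)$ for all $f:\Xi\to\mathbb R$.

Hu et al. (2024) give a CLT for (1) in which the kernel of $\xi_n$ may depend on the iterate. They also show that a more efficient fixed sampler reduces the limiting covariances of both iterates. Together, these two results raise a question: *does the performance ordering survive when the iterates choose the sampler?*

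Their CLT cannot decide this. A fixed continuous kernel freezes at its value at the root, so the feedback leaves no trace in the limit. We study rules that keep switching while the iterates converge. Every kernel they use has stationary law $\mu$, so the mean field $\bar h$ is unchanged.

**Table 1:** CLTs for stochastic approximation.

| Works | Timescales | Noise | Noise covariance in the limit |
|---|---|---|---|
| Konda and Tsitsiklis (2004); Mokkadem and Pelletier (2006) | two | martingale difference | limit of conditional covariances |
| Fort (2015); Borkar et al. (2025) | one | convergent controlled kernel | that of the kernel at the root |
| Hu et al. (2024); Wang and Zhang (2026) | two | convergent controlled kernel | that of the kernel at the root |
| This paper | one or two | non-convergent controlled kernel | homogenized matrix |

### 1.1 Related Works

**Controlled and Adaptive Chains:** The Markovian results in Table 1 use a Poisson equation and show that the term caused by the change of kernel is negligible. The standard CLT for adaptive Markov chain Monte Carlo does the same, assuming that the total change of kernel over $n$ steps is $o(\sqrt n)$ (Laitinen and Vihola, 2024). Here that term contributes to the limit. Adaptation also contributes in Atchadé (2010), but there the stationary laws of the kernels vary.

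**Efficiency Ordering:** Hu et al. (2022) brought this ordering to SGD. Related comparisons cover deterministic alternation of two reversible kernels (Maire et al., 2014) and certain non-reversible chains (Andrieu and Livingstone, 2021). Self-repellent walks (Doshi et al., 2023) and gradient balancing (Lu et al., 2022) reduce variance by storing visit counts or gradient information. Our rules read only the time and the current iterate.

**Homogenization:** The corrector method is classical (Bensoussan et al., 1978). Our closest predecessors on this side concern persistent random walks (Tóth, 1986) and kinetic equations with separated scales (Ben Abdallah et al., 2012). The variational principle and the laminate formula used below come from the theory of composites (Milton, 2002). It is also known that an antisymmetric coefficient enhances diffusion (Fannjiang and Papanicolaou, 1994). The area of a Markov chain appears in rough path limits (Lopusanschi and Simon, 2020; Engel et al., 2026). To our knowledge, these objects have not been connected to the choice of sampler in stochastic approximation.

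### 1.2 Our Contributions

We prove a CLT for nonlinear TTSA under periodic feedback rules (Theorem 2.1). We use it to determine when the performance ordering survives, to show that it can fail by any factor, and to show how little of an efficient sampler is needed (Propositions 3.1–3.3). Theorem 3.5 gives a lower bound that requires neither periodicity nor continuity of the rule.

**Notations.** Let $z=(x,y)\in\mathbb R^d$ with $d=d_1+d_2$, and let $\Gamma_n=\operatorname{diag}(\beta_nI,\gamma_nI)$. Symmetric matrices are compared in the Loewner order. Unlabelled integrals are over the torus $\mathbb T^r=\mathbb R^r/\mathbb Z^r$. We write $\mu(f)=\sum_i\mu_if(i)$ and call $f$ *centered* if $\mu(f)=0$. For a sampler $P$, let $N_P=(I-P+\mathbf 1\mu^T)^{-1}$. This matrix is smooth in $P$ and inverts $I-P$ on centered functions. The natural filtration of $(z_n,\xi_n)$ is $\mathcal F_n$.

## 2 MAIN RESULTS

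### 2.1 Key Assumptions and the Sampling Rule

Let $g^*=h(z^*,\cdot)$. For a sampler $P$, put $m=N_Pg^*$ and

$$
D_P=\mu\big(g^*(m-\tfrac12g^*)^T\big),\qquad U_P=D_P+D_P^T,\qquad A_P=D_P-D_P^T.\tag{2}
$$

The matrix $U_P$ is the usual sampling covariance of $g^*$:

$$
U_P=\lim_{n\to\infty}\frac1n\operatorname{Cov}\sum_{k=1}^ng^*(\xi_k)=\sum_{i,j}\mu_iP_{ij}\big(m(j)-Pm(i)\big)\big(m(j)-Pm(i)\big)^T.\tag{3}
$$

We call $A_P$ the *area* of $P$. It is proportional to the mean signed area that the partial sums of $g^*(\xi_k)$ sweep per step. It vanishes when the stationary sequence $g^*(\xi_k)$ is reversible in time.

**A1.** $\beta_n=(n+1)^{-b}$ and $\gamma_n=(n+1)^{-a}$, with $1/2<a<b\le1$.

**A2.** Each $h(\cdot,i)$ is locally Lipschitz, and $\bar h(z)=Q(z-z^*)+O(|z-z^*|^2)$ near $z^*$.

**A3.** Let $Q_{ij}$ be the blocks of $Q$, and put $G=Q_{12}Q_{22}^{-1}$ and $K=Q_{11}-GQ_{21}$. Both $Q_{22}$ and $K_b=K+\frac12\mathbf 1_{\{b=1\}}I$ are Hurwitz.

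**A4.** The map $\phi\mapsto P[\phi]$ from $\mathbb T^r$ to the samplers is $C^\infty$. Write $D(\phi),U(\phi),A(\phi)$ for the matrices (2) of $P[\phi]$. The matrix $B\in\mathbb R^{r\times d}$ satisfies $BU(\phi)B^T>0$ for all $\phi$. For some $0<c<(2a-b)/4$, set

$$
\bar n=\exp\sqrt{\lfloor\log^2(n+1)\rfloor},\qquad\varepsilon_n=\bar n^{-c},\qquad\phi_n=\varepsilon_nB\begin{pmatrix}\bar n^{\,b}x_n\\ \bar n^{\,a}y_n\end{pmatrix}\bmod1.
$$

Given $\mathcal F_n$, the sample $\xi_{n+1}$ has law $P[\phi_n](\xi_n,\cdot)$.

**A5.** The event $\Omega^*=\{z_n\to z^*\}$ has positive probability.

We call $(P[\cdot],B)$ a *rule* and $\phi_n$ its *phase*. A rule tiles the parameter space with a pattern of samplers whose period is about $1/\varepsilon_n$ step lengths. It needs no knowledge of $z^*$. The rounded clock $\bar n$ satisfies $\bar n/n\to1$ and changes only $O(\log^2n)$ times up to time $n$, so the pattern is rarely rescaled. As in Fort (2015) and Wang and Zhang (2026), A5 takes convergence as an input.

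### 2.2 Overview of the CLT Analysis

The phase moves by about $\varepsilon_n$ per step. The usual Poisson decomposition therefore leaves a remainder of order $\varepsilon_n$, far above the CLT scale $\sqrt{\beta_n}$. The phase resembles a diffusion with generator $\varepsilon_n^2\nabla\cdot(BDB^T\nabla)$, so this remainder decorrelates in about $\varepsilon_n^{-2}$ steps. It thus changes the variance per step by an amount of order one.

To account for it, we solve the Poisson equation of the pair $(\phi_n,\xi_n)$ to high order in $\varepsilon_n$. For $e\in\mathbb R^d$, the leading term is the periodic solution $\chi_e$ of the *cell problem*

$$
\nabla\cdot\big(BD(\phi)E_e(\phi)\big)=0,\qquad E_e=e+B^T\nabla\chi_e.\tag{4}
$$

By A4, $\chi_e$ exists, is smooth, and is unique up to a constant. The *effective covariance* is the symmetric matrix defined by

$$
e^TU^{\rm eff}e=\int E_e^T\,U\,E_e\,d\phi.\tag{5}
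$$

### 2.3 Central Limit Theorem of TTSA under Feedback

**Theorem 2.1 (Central Limit Theorem).** *Under A1–A5, conditionally on $\Omega^*$,*

$$
\begin{pmatrix}\beta_n^{-1/2}(x_n-x^*)\\ \gamma_n^{-1/2}(y_n-y^*)\end{pmatrix}\xrightarrow{\ d\ }\mathcal N\left(0,\begin{pmatrix}V_x&0\\0&V_y\end{pmatrix}\right),
$$

*where*

$$
V_x=\int_0^\infty e^{tK_b}[I,-G]\,U^{\rm eff}\,[I,-G]^Te^{tK_b^T}dt,\qquad V_y=\int_0^\infty e^{tQ_{22}}U^{\rm eff}_{22}e^{tQ_{22}^T}dt.\tag{6}
$$

*Almost surely on $\Omega^*$, the phases are equidistributed on $\mathbb T^r$. If $h(z,i)=Q(z-z^*)+g^*(i)$, then A1–A4 imply $\mathbb P(\Omega^*)=1$.*

The proof is in Appendix A.1. It allows $d_1=0$, which covers single-timescale SGD. A constant rule $P[\phi]\equiv Z$ gives $U^{\rm eff}=U_Z$, in agreement with Hu et al. (2024). We write $V_x^Z,V_y^Z$ for the matrices (6) with $U_Z$ in place of $U^{\rm eff}$.

By equidistribution, the time average of the covariances in use is $\int U\,d\phi$. In general this differs from $U^{\rm eff}$. For stripes, meaning $r=1$ and $B=\nu^T$, Appendix A.2 gives

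$$
e^TU^{\rm eff}e=\int e^TUe\,d\phi+\Big(\int\frac{d\phi}{\nu^TU\nu}\Big)\Big[\operatorname{Var}_w(e^TA\nu)-\operatorname{Var}_w(e^TU\nu)\Big],\tag{7}
$$

where $w$ is the probability density proportional to $1/\nu^TU\nu$. Variation in the covariance helps, and variation in the area hurts.

## 3 APPLICATIONS

By (6), each Loewner inequality for $U^{\rm eff}$ below passes to both $V_x$ and $V_y$.

### 3.1 Performance Ordering under Feedback

**Proposition 3.1.** *The following hold for rules satisfying A4.*

1. *If $P[\phi]\preceq Z$ for all $\phi$, then $U^{\rm eff}\ge U_Z$.*
2. *If $A(\phi)$ is constant, then $U^{\rm eff}\le\int U\,d\phi$. Moreover, $U^{\rm eff}\le\tilde U^{\rm eff}$ for every rule $(\tilde P[\cdot],B)$ with $\tilde P[\phi]\preceq P[\phi]$ for all $\phi$.*
3. *Let $\mathcal P$ be a convex set of samplers with $U_P\neq0$ for all $P\in\mathcal P$. Then $U^{\rm eff}\le\int U\,d\phi$ for every $\mathcal P$-valued rule if and only if $A_P$ is constant on $\mathcal P$.*

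The ordering therefore survives for reversible samplers. It also survives for irreducible mixtures of the simple and non-backtracking walks, viewed as chains on directed edges, when $h$ depends only on the current vertex. Their stationary vertex sequences are reversible, so their areas vanish.

When the area varies, the ordering can fail completely. Take the four points $s_i=(\cos\frac{\pi i}2,\sin\frac{\pi i}2)$, $i\in\mathbb Z_4$, with uniform $\mu$. Momentum SGD for the losses $\frac12|x-s_i|^2$ is (1) with

$$
h_1=y,\qquad h_2=s_i-x-y.
$$

For $|\theta|<1$, let $P_\theta$ move from $i$ to $i\pm1$ with probabilities $(1\pm\theta)/2$.

**Proposition 3.2.** *Every $P_\theta$ is more efficient than i.i.d. sampling. Fix $0<\theta_0<1$, let $P[\phi]=P_{\theta_0\sin2\pi\phi}$, and let $B$ select the first coordinate of $y$. Then $z_n\to0$ almost surely, and*

$$
V_x=\begin{pmatrix}1/\kappa&0\\0&\kappa\end{pmatrix}V_x^{\rm iid},\qquad V_y=\begin{pmatrix}1/\kappa&0\\0&\kappa\end{pmatrix}V_y^{\rm iid},\qquad\kappa=\frac2{\sqrt{1-\theta_0^2}}-1.
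$$

*Both traces exceed their i.i.d. values by the factor $(\kappa+1/\kappa)/2$, which tends to infinity as $\theta_0\to1$.*

Both propositions are proved in Appendix A.2.

### 3.2 A Small Fraction of Efficient Samples Suffices

Suppose that an efficient sampler $Z$ can be afforded on only a fraction $\rho$ of the steps. Let $S$ be the span of the vectors $g^*(i)$, and let $r=\dim S\ge1$. Call a sampler $P$ *nondegenerate* if $U_P$ has rank $r$.

**Proposition 3.3.** *Let $W$ and $Z$ be nondegenerate, and let $0<\rho<1$ and $\lambda>r/\rho$. There is a rule $P[\phi]=\theta(\phi)Z+(1-\theta(\phi))W$, with $0\le\theta\le1$ and $\int\theta\,d\phi\le\rho$, such that*

$$
U^{\rm eff}\le\lambda U_Z.
$$

The bound does not depend on $W$, although $W$ takes most of the steps. The rule uses $Z$ on thin walls that the iterate must cross in order to drift away. This construction adapts the coated inclusions of Hashin and Shtrikman (1962).

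Now let $\mu$ be uniform and fix a cyclic order of the data. A *shuffled step* moves to the next point in this order, and an *i.i.d. step* draws a fresh point.

**Corollary 3.4.** *For all $\rho,\delta\in(0,1)$, there is a rule that takes shuffled steps with long-run frequency at most $\rho$, takes i.i.d. steps otherwise, and satisfies*

$$
V_x\le\delta V_x^{\rm iid},\qquad V_y\le\delta V_y^{\rm iid}.
$$

The proofs are in Appendix A.3. For comparison, suppose that at most $\rho n$ shuffled steps are scheduled in advance among the first $n$. At least $(1-2\rho)n$ of the samples are then independent of all the others. The sampling covariance of such a schedule is therefore at least $(1-2\rho)U_{\rm iid}$.

### 3.3 A Limit on Arbitrary Rules

For the fast iterate, a weaker form of Proposition 3.1(1) holds without any regularity of the rule.

**Theorem 3.5.** *Assume A1–A3, and let each $h(\cdot,i)$ be $C^1$ with $\|\nabla h\|\le L$. Let $Z$ be a sampler with $\sigma_Z^2(f)>0$ for every nonconstant $f$, and suppose that $\Sigma:=(U_Z)_{22}>0$. Let $\mathcal P$ be a compact set of samplers with $P\preceq Z$ for all $P\in\mathcal P$.*

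*Draw $\xi_{n+1}$ from $P_n[z_n](\xi_n,\cdot)$, where $P_n:\mathbb R^d\to\mathcal P$ are arbitrary Borel maps. Start at a time $n_0$ with $\gamma_{n_0}L\le1/2$, from a point $z_{n_0}$ that has a bounded density. Suppose that $\mathbb E|z_n-z^*|^2\to0$ and that $\gamma_n^{-1/2}(y_n-y^*)$ has a limit law with finite covariance $V$. Then $V$ is invertible and*

$$
\operatorname{tr}\big(\Sigma V^{-1}\big)\le\operatorname{tr}\big(\Sigma(V_y^Z)^{-1}\big).\tag{8}
$$

*In particular, $V\le V_y^Z$ implies $V=V_y^Z$.*

The limit law need not be Gaussian, and using $Z$ throughout attains equality in (8). The proof, in Appendix A.4, combines a change of variables in the style of Jarzynski (1997) with the forward–backward martingale idea of Lyons and Zheng (1988). The inequality is analogous to a thermodynamic uncertainty relation (Barato and Seifert, 2015).

## 4 CONCLUSION

When the iterates choose among unbiased samplers, the sampling covariances no longer determine performance. For periodic rules, the limit is given by a cell problem, and the area of a sampler is the missing quantity. Our results are asymptotic, and we have not optimized the range of $c$. For general rules, we have proved a lower bound only for the fast iterate.

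## References

- Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49.
- Atchadé, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* 20.
- Barato, A. C. and Seifert, U. (2015). Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.* 114.
- Ben Abdallah, N., Puel, M. and Vogelius, M. S. (2012). Diffusion and homogenization limits with separate scales. *Multiscale Model. Simul.* 10.
- Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.
- Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.* 35.
- Doshi, V., Hu, J. and Eun, D. Y. (2023). Self-repellent random walks on general graphs. *ICML*.
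- Engel, M., Friz, P. K. and Orenshtein, T. (2026). Nonlinear effects within invariance principles. *Commun. Pure Appl. Anal.*, doi:10.3934/cpaa.2026046.
- Fannjiang, A. and Papanicolaou, G. (1994). Convection enhanced diffusion for periodic flows. *SIAM J. Appl. Math.* 54.
- Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.* 19.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Hashin, Z. and Shtrikman, S. (1962). A variational approach to the theory of the effective magnetic permeability of multiphase materials. *J. Appl. Phys.* 33.
- Hu, J., Doshi, V. and Eun, D. Y. (2022). Efficiency ordering of stochastic gradient descent. *NeurIPS*.
- Hu, J., Doshi, V. and Eun, D. Y. (2024). Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. *AISTATS*; arXiv:2401.09339.
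- Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78.
- Konda, V. R. and Tsitsiklis, J. N. (2004). Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.* 14.
- Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.
- Lopusanschi, O. and Simon, D. (2020). Area anomaly in the rough path Brownian scaling limit of hidden Markov walks. *Bernoulli* 26.
- Lu, Y., Guo, W. and De Sa, C. (2022). GraB: finding provably better data permutations than random reshuffling. *NeurIPS*.
- Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Maire, F., Douc, R. and Olsson, J. (2014). Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. *Ann. Statist.* 42.
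- Milton, G. W. (2002). *The Theory of Composites*. Cambridge University Press.
- Mokkadem, A. and Pelletier, M. (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.* 16.
- Tóth, B. (1986). Persistent random walks in random environment. *Probab. Theory Related Fields* 71.
- Wang, S. and Zhang, Z. (2026). Central limit theorem for two-time-scale approximate distributionally robust RL. arXiv:2605.08417.

---

# Supplementary Materials

The standard facts (F1)–(F4) are stated in Appendix A.5. The proofs use the phase only through its increments, so we may translate coordinates and take $z^*=0$.

## A.1 Proof of Theorem 2.1

### A.1.1 Approximate Solutions of the Poisson Equation

Consider parameters $p=(g,B',v)$, where $g:\Xi\to\mathbb R^d$ is centered, $B'\in\mathbb R^{r\times d}$ and $v\in\mathbb R^r$. In this subsection $P=P[\phi]$ and $m=N_Pg$, and $D,U$ are given by (2) with $g$ in place of $g^*$. Put $\hat g=B'g$ and $\hat m=B'm$.

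Restrict $(g,B')$ to an open ball around $(g^*,B)$ on which $B'UB'^T>0$ for all $\phi$. Let $\Pi$ be the resulting convex set of parameters, and let $p^*=(g^*,B,0)$. Define

$$
\mathcal TF(\phi,i)=\sum_jP_{ij}[\phi]\,F\big(\phi+\varepsilon\hat g(j)+\varepsilon^2v,\,j\big),\qquad\mathcal Lu=\nabla\cdot(B'DB'^T\nabla u)+v\cdot\nabla u.
$$

Write $\langle F\rangle=\int\mu(F)\,d\phi$. Since $\mu$ is stationary for every $P[\phi]$ and $d\phi$ is translation invariant,

$$
\langle\mathcal TF\rangle=\langle F\rangle.\tag{9}
$$

Let $\mathcal C$ be the space of functions of $(\phi,i,p,\varepsilon)$ that are $C^\infty$ on $\mathbb T^r\times\Pi\times\mathbb R$. In this subsection, $O(\varepsilon^k)$ means $\varepsilon^k$ times an element of $\mathcal C$.

**Lemma A.1.** *Let $k\ge1$.*

*(a) Suppose that $f\in\mathcal C$ and $\langle f\rangle\equiv0$. There is $F=u+\varepsilon P\hat m\cdot\nabla u+O(\varepsilon^2)$ such that*

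$$
\varepsilon^{-2}(I-\mathcal T)F=f+O(\varepsilon^k).
$$

*Here $u\in\mathcal C$ does not depend on $i$, and $\mathcal Lu=-\mu(f)$ at $\varepsilon=0$.*

*(b) There is an $\mathbb R^d$-valued function $\Psi=\varepsilon^{-1}u+(I+\nabla u\,B')Pm+O(\varepsilon)$ such that*

$$
(I-\mathcal T)\Psi=Pg+O(\varepsilon^k).
$$

*Here $u\in\mathcal C^d$ does not depend on $i$, and $\nabla u$ is its $d\times r$ Jacobian. At $(p,\varepsilon)=(p^*,0)$, the function $e^Tu$ solves (4) for every $e$.*

*Proof.* (a) Taylor's formula gives

$$
\mathcal TF=PF+\varepsilon P(\hat g\cdot\nabla F)+\varepsilon^2P\big(v\cdot\nabla F+\tfrac12\hat g^T\nabla^2F\,\hat g\big)+O(\varepsilon^3).
$$

Let $u$ be independent of $i$, and put $u_1=P\hat m\cdot\nabla u$. Since $(I-P)P\hat m=P\hat g$, the terms of order $\varepsilon$ cancel in

$$
(\mathcal T-I)(u+\varepsilon u_1)=\varepsilon^2S_u+O(\varepsilon^3),\qquad S_u=P\big(v\cdot\nabla u+\tfrac12\hat g^T\nabla^2u\,\hat g+\hat g\cdot\nabla u_1\big).
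$$

We have $D=\mu\big(g(Pm+\frac12g)^T\big)$, and $g$ does not depend on $\phi$. Hence $\mu(S_u)=\mathcal Lu$.

By (F4), choose $u\in\mathcal C$ with $\mathcal Lu=-\mu(f)$. Then $f+S_u$ is centered, and $F=u+\varepsilon u_1+\varepsilon^2N_P(f+S_u)$ satisfies

$$
\varepsilon^{-2}(I-\mathcal T)F=f+\varepsilon f_1,\qquad f_1\in\mathcal C.
$$

By (9), $\langle f_1\rangle\equiv0$. Apply the same construction to $-f_1$, add $\varepsilon$ times the result to $F$, and repeat. Each round gains one power of $\varepsilon$ and preserves the stated form of $F$.

(b) Work componentwise. We have $(I-\mathcal T)Pm=Pg-\varepsilon f$, where $f=P(\hat g\cdot\nabla Pm)+O(\varepsilon)$. By (9), $\langle f\rangle\equiv0$. At $\varepsilon=0$, we have $\mu(e^Tf)=\nabla\cdot(B'De)$. Take $F$ from (a) and set $\Psi=Pm+\varepsilon^{-1}F$. ∎

### A.1.2 Analysis of the Coupled Iterates

The next lemma is a version of the decoupling argument of Mokkadem and Pelletier (2006). Let $M_n$ be $\mathbb R^d$-valued martingale differences bounded by a constant. Starting from zero, define

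$$
L^x_{n+1}=(I+\beta_{n+1}K)L_n^x+\beta_{n+1}[I,-G]M_{n+1},\qquad L^y_{n+1}=(I+\gamma_{n+1}Q_{22})L_n^y+\gamma_{n+1}[0,I]M_{n+1}.
$$

**Lemma A.2.** *Suppose that on some event, for all large $n$,*

$$
z_{n+1}=z_n+\Gamma_{n+1}\big(Qz_n+M_{n+1}+w_n-w_{n+1}+\Delta_n\big),\qquad\gamma_n|w_n|=O(n^{-s}).
$$

*The following hold almost surely on that event.*

*(a) If $|\Delta_n|=O(n^{-s})+o(|z_n|)$, then $|z_n|=O(n^{-t})$ whenever $0\le t\le s$ and $t<a/2$.*

*(b) If $s>b/2$, $z_n\to0$ and $|\Delta_n|=O(n^{-s}+|z_n|^2)$, then $x_n=L_n^x+o(\sqrt{\beta_n})$ and $y_n=L_n^y+o(\sqrt{\gamma_n})$.*

*Proof.* Replacing $z_n$ by $z_n+\Gamma_nw_n$ removes the term $w_n-w_{n+1}$. It changes both $z_n$ and $\Delta_n$ by $O(n^{-s})$, because $I-\Gamma_{n+1}^{-1}\Gamma_n=O(1/n)$. We may therefore assume $w_n=0$.

By (F1) and (F2), almost surely $L_n^x=O(\sqrt{\beta_n\log n})$ and $L_n^y=O(\sqrt{\gamma_n\log n})$. Put

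$$
\hat x_n=x_n-(\beta_n/\gamma_n)Gy_n-L_n^x,\qquad\hat y_n=y_n-L_n^y.
$$

Subtract $(\beta_{n+1}/\gamma_{n+1})G$ times the fast recursion from the slow one. This gives

$$
\begin{aligned}
\hat x_{n+1}&=(I+\beta_{n+1}K)\hat x_n+\beta_{n+1}\,O\big((\beta_n/\gamma_n)|y_n|+|\Delta_n|\big),\\
\hat y_{n+1}&=(I+\gamma_{n+1}Q_{22})\hat y_n+\gamma_{n+1}\,O\big(|x_n|+|\Delta_n|\big).
\end{aligned}\tag{10}
$$

(a) Let $X_n=\max_{k\le n}k^t|\hat x_k|$ and $Y_n=\max_{k\le n}k^t|\hat y_k|$. Then $k^t|z_k|\le C(1+X_n+Y_n)$ for $k\le n$. By (10) and (F1), for every $\eta>0$,

$$
X_n\le C_\eta+\eta(X_n+Y_n),\qquad Y_n\le C_\eta+CX_n+\eta(X_n+Y_n).
$$

The constants may depend on the sample path, but $C$ does not depend on $\eta$. Taking $\eta$ small shows that $X_n+Y_n$ is bounded.

(b) Part (a) applies for every $t<a/2$. The error term in the first line of (10) is therefore $O(n^{a-b-t}+n^{-s}+n^{-2t})$. For $t$ close to $a/2$, this is $O(n^{-s'})$ with $s'>b/2$. By (F1), $x_n-L_n^x=o(\sqrt{\beta_n})$. The error term in the second line is then $O(n^{-t'})$ for some $t'\in(a/2,b/2)$, so $\hat y_n=o(\sqrt{\gamma_n})$. ∎

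### A.1.3 Decomposition of the Markovian Noise

Set $p_n=(g_n,B_n,v_n)$, where

$$
g_n=h(z_n,\cdot)-\bar h(z_n),\qquad B_n=B\operatorname{diag}(\bar n^{\,b}\beta_{n+1}I,\ \bar n^{\,a}\gamma_{n+1}I),\qquad v_n=B_n\bar h(z_n)/\varepsilon_n.
$$

Then $B_n\to B$. Also put $\phi_n^+=\phi_n+\varepsilon_nB_ng_n(\xi_{n+1})+\varepsilon_n^2v_n$.

Call $n$ *regular* if $\overline{n+1}=\bar n$. Only $O(\log^2n)$ times up to $n$ are irregular. At regular times, $\varepsilon_{n+1}=\varepsilon_n$ and $\phi_{n+1}=\phi_n^+$. On $\Omega^*$, regular times also satisfy

$$
g_{n+1}-g_n=O(\gamma_n),\qquad p_{n+1}-p_n=O(\gamma_n/\varepsilon_n).\tag{11}
$$

**Step 1: a preliminary rate.** Let $m_n=N_{P[\phi_n]}g_n$ and $H_n=(P[\phi_n]m_n)(\xi_n)$. Then

$$
g_n(\xi_{n+1})=\big[m_n(\xi_{n+1})-H_n\big]+H_n-H_{n+1}+\delta_n,
$$

where $\delta_n=(P[\phi_{n+1}]m_{n+1}-P[\phi_n]m_n)(\xi_{n+1})$. The bracket, multiplied by $\mathbf 1_{\{|z_n|\le1\}}$, is a bounded martingale difference.

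On $\Omega^*$, $\delta_n$ is $O(\varepsilon_n)$ at regular times and $O(1)$ otherwise. Absorb the irregular terms by setting

$$
w_n=H_n-\sum_{k<n,\ k\text{ irregular}}\delta_k=O(\log^2n).
$$

Lemma A.2(a) with $s=t=c$ gives $z_n=O(\varepsilon_n)$ almost surely on $\Omega^*$.

If $h(z,i)=Qz+g^*(i)$, then $g_n\equiv g^*$, so the bracket is bounded without truncation. On the whole probability space, $\delta_n$ is bounded and is $O(\varepsilon_n(1+|z_n|))$ at regular times. The same lemma then gives $\mathbb P(\Omega^*)=1$.

**Step 2: localization.** For an integer $R\ge1$, choose $n_R$ so large that the conditions $n\ge n_R$ and $|z_n|\le R\varepsilon_n$ confine $p_n$ to a compact convex subset of $\Pi$. Let $n_R$ increase to infinity with $R$, and put

$$
\tau=\inf\{n\ge n_R:|z_n|>R\varepsilon_n\},\qquad\Omega_R=\{\tau=\infty\}.
$$

By Step 1, the events $\Omega_R$ increase to $\Omega^*$ up to a null set. From now on, fix $R$.

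**Step 3: the refined decomposition.** Take $\Psi$ from Lemma A.1(b) with $ck\ge a$, and write $\Psi_n=\Psi(\phi_n,\xi_n,p_n,\varepsilon_n)$. For $n_R\le n<\tau$, let

$$
\zeta_{n+1}=g_n(\xi_{n+1})+\Psi(\phi_n^+,\xi_{n+1},p_n,\varepsilon_n),\qquad M_{n+1}=\zeta_{n+1}-\mathbb E[\zeta_{n+1}\mid\mathcal F_n].
$$

For all other $n$, set $M_{n+1}=0$.

Expand $\Psi$ around $\phi_n$ and use $g+Pm=m$. With $u$ evaluated at $(\phi_n,p_n,\varepsilon_n)$, this gives

$$
\zeta_{n+1}=\varepsilon_n^{-1}u+(I+\nabla u\,B_n)\,m_n(\xi_{n+1})+O(\varepsilon_n).
$$

Hence, for $n_R\le n<\tau$,

$$
M_{n+1}=(I+\nabla u\,B_n)\big(m_n(\xi_{n+1})-H_n\big)+O(\varepsilon_n).\tag{12}
$$

In particular, $M_n$ is bounded by a deterministic constant.

Lemma A.1(b) also gives $\mathbb E[\zeta_{n+1}\mid\mathcal F_n]=\Psi_n+O(\gamma_n)$. Therefore, on $\Omega_R$,

$$
g_n(\xi_{n+1})=M_{n+1}+\Psi_n-\Psi_{n+1}+\delta_n',\qquad\delta_n'=\Psi_{n+1}-\Psi(\phi_n^+,\xi_{n+1},p_n,\varepsilon_n)+O(\gamma_n).
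$$

Since $\varepsilon\Psi$ is smooth, (11) shows that $\delta_n'=O(\gamma_n/\varepsilon_n^2)$ at regular times. At irregular times, $\delta_n'=O(1/\varepsilon_n)$. Absorbing these terms as in Step 1 gives $w_n=O(n^c\log^2n)$.

Lemma A.2 now applies with $s=a-2c>b/2$. Almost surely on $\Omega_R$,

$$
x_n=L_n^x+o(\sqrt{\beta_n}),\qquad y_n=L_n^y+o(\sqrt{\gamma_n}),\qquad z_n=o(\varepsilon_n).\tag{13}
$$

The last estimate implies $p_n\to p^*$. By (12), (3) and (5), there is a smooth matrix function $C(\phi,i)$ such that, on $\Omega_R$,

$$
\mathbb E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]=C(\phi_n,\xi_n)+o(1),\qquad\langle C\rangle=U^{\rm eff}.\tag{14}
$$

**Step 4: averaging over short windows.** Since $4c<2a-b<a$, we can fix $a'\in(4c,a)$. Put $\ell_n=\lceil n^{a'}\rceil$. We claim that every smooth $f(\phi,i)$ satisfies

$$
\frac1{\ell_n}\sum_{j=n}^{n+\ell_n-1}f(\phi_j,\xi_j)\longrightarrow\langle f\rangle\quad\text{a.s. on }\Omega_R.\tag{15}
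$$

Apply Lemma A.1(a) with $k=1$ to $f-\langle f\rangle$, and argue as in Step 3 with $\varepsilon^{-2}F$ in place of $\Psi$. This writes $f(\phi_j,\xi_j)-\langle f\rangle$ as the sum of three terms:

- a martingale difference bounded by a constant times $\varepsilon_j^{-2}$;
- a telescoping difference of terms of size $O(\varepsilon_j^{-2})$;
- an error that is $O(\varepsilon_j+\gamma_j\varepsilon_j^{-3})$ at regular times and $O(\varepsilon_j^{-2})$ otherwise.

By (F2), the sum over the window is almost surely

$$
O\Big(\varepsilon_n^{-2}\big(\sqrt{\ell_n\log n}+\log^2n\big)+\ell_n\big(\varepsilon_n+\gamma_n\varepsilon_n^{-3}\big)\Big)=o(\ell_n).
$$

This proves (15). Summing over consecutive windows gives the equidistribution of the phases.

### A.1.4 Weak Convergence

Write $(\beta_n^{-1/2}L_n^x,\ \gamma_n^{-1/2}L_n^y)=\sum_{k\le n}\Theta_{n,k}M_k$. With the products $\Phi^x,\Phi^y$ of (F1), we have $\|\Theta_{n,k}\|=O(\omega_{n,k})$, where

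$$
\omega_{n,k}=\beta_n^{-1/2}\beta_k\|\Phi^x_{n,k}\|+\gamma_n^{-1/2}\gamma_k\|\Phi^y_{n,k}\|.
$$

By (F1), $\sum_k\omega_{n,k}^2=O(1)$ and $\max_k\omega_{n,k}\to0$.

We first show that

$$
\sum_k\Theta_{n,k}U^{\rm eff}\Theta_{n,k}^T\longrightarrow\operatorname{diag}(V_x,V_y).\tag{16}
$$

Let $T_n$ be $\beta_n$ times the upper diagonal block of this sum. The Lyapunov equation for $V_x$ shows that $T_n'=T_n-\beta_nV_x$ satisfies

$$
T'_{n+1}=(I+\beta_{n+1}K)T_n'(I+\beta_{n+1}K)^T+o(\beta_n^2).
$$

Hence $T_n'=o(\beta_n)$ by (F1). The lower diagonal block is treated in the same way. The off-diagonal block is

$$
O\Big((\beta_n\gamma_n)^{-1/2}\sum_k\beta_k\gamma_k\|\Phi^y_{n,k}\|\Big)=O\big(\sqrt{\beta_n/\gamma_n}\big).
$$

This proves (16).

Next, on $\Omega_R$, replace $U^{\rm eff}$ in (16) by $\mathbb E[M_kM_k^T\mid\mathcal F_{k-1}]$. Partition time into consecutive windows $[j,j+\ell_j)$. Since $\ell_j\gamma_j\to0$, we have $\Phi_{k,j}=I+o(1)$ within a window, on both timescales. Thus $\Theta_{n,j}-\Theta_{n,k}=o(\omega_{n,k})$ as $j\to\infty$, uniformly in $n\ge k$.

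By (14) and (15), the replacement changes the contribution of a complete window by $o(1)\sum_k\omega_{n,k}^2$, where the sum is over that window and $o(1)$ refers to $j\to\infty$. Any fixed number of initial windows contributes $o(1)$. The last incomplete window contributes $O(\ell_n\gamma_n)$. The limit in (16) is therefore unchanged.

Off $\Omega_R$, the $M_k$ eventually vanish. So the conditional covariance of the array converges almost surely to $\mathbf 1_{\Omega_R}\operatorname{diag}(V_x,V_y)$. Apply (F3) to each linear functional and use (13). This gives the stated Gaussian limit conditionally on $\Omega_R$, whenever that event has positive probability. Letting $R\to\infty$ completes the proof. ∎

## A.2 Performance Ordering under Feedback

### A.2.1 Proof of Formula (7)

For stripes, (4) says that $\nu^TD(e+\nu\chi_e')$ equals a constant $j_0$. Thus

$$
\chi_e'=2\,(j_0-\nu^TDe)/\nu^TU\nu.
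$$

Since $\int\chi_e'\,d\phi=0$, the constant $j_0$ is the $w$-mean of $\nu^TDe$. Also $E_e^TUE_e=2e^TDE_e+2j_0\chi_e'$. Integrating gives

$$
e^TU^{\rm eff}e-\int e^TUe\,d\phi=2\int(e^TD\nu)\chi_e'\,d\phi=-4\Big(\int\frac{d\phi}{\nu^TU\nu}\Big)\operatorname{Cov}_w\big(e^TD\nu,\ \nu^TDe\big).
$$

Now substitute $2e^TD\nu=e^TU\nu+e^TA\nu$ and $2\nu^TDe=e^TU\nu-e^TA\nu$. ∎

### A.2.2 Proof of Proposition 3.1

(1) We have $U(\phi)\ge U_Z$ and $\int E_e\,d\phi=e$. Apply Jensen's inequality in (5).

(2) Define

$$
\mathcal J_U(e)=\min_u\int(e+B^T\nabla u)^TU(e+B^T\nabla u)\,d\phi.
$$

Every rule satisfies $e^TU^{\rm eff}e\ge\mathcal J_U(e)$. If $A$ is constant, antisymmetry gives $\nabla\cdot\big(BA(e+B^T\nabla u)\big)=0$ for all $u$. Then (4) is the Euler–Lagrange equation of this convex problem, so $e^TU^{\rm eff}e=\mathcal J_U(e)$. Taking $u=0$ proves the first claim. The second follows from $\mathcal J_U(e)\le\mathcal J_{\tilde U}(e)\le e^T\tilde U^{\rm eff}e$.

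(3) Sufficiency is part (2). For necessity, take a segment $P_\theta$, $0\le\theta\le1$, in $\mathcal P$ along which the area is not constant. Choose an interior point $\theta_1$ at which $A'=dA/d\theta\ne0$, and let $U'=dU/d\theta$ there.

A generic vector $\nu$ satisfies $\nu^TU_{P_{\theta_1}}\nu>0$ and $A'\nu\ne0$. It also satisfies $\nu^TU'\nu\neq0$, unless $U'=0$. We can therefore choose $t$ so that $e=A'\nu-t\nu$ satisfies $e^TU'\nu=0$. By antisymmetry, $e^TA'\nu=|A'\nu|^2$.

Use stripes with $B=\nu^T$ and $\theta(\phi)=\theta_1+\delta\sin2\pi\phi$. For small $\delta$, this rule satisfies A4. The bracket in (7) equals $\frac12\delta^2|A'\nu|^4+o(\delta^2)$, which is positive. ∎

### A.2.3 Proof of Proposition 3.2

Let $J$ be the rotation by $\pi/2$. Then $(P_\theta s)(i)=\theta Js_i$, so the Poisson solution for $s$ is $(I-\theta J)^{-1}s_i$. We have $g^*(i)=(0,s_i)$ and $\mu(ss^T)=I/2$. By (2), only the lower right blocks of $U$ and $A$ are nonzero, and they are

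$$
U_{22}=\sigma I,\qquad A_{22}=-\alpha J,\qquad\text{where}\quad\sigma=\frac{1-\theta^2}{2(1+\theta^2)},\quad\alpha=\frac\theta{1+\theta^2}.
$$

Every centered function has the form $f(i)=v\cdot s_i+v_0(-1)^i$. The second term has bounded partial sums along the chain. The asymptotic variance of $f$ under $P_\theta$ is therefore $\sigma|v|^2\le\frac12|v|^2+v_0^2=\mu(f^2)$. This proves the efficiency claim.

Now let $\theta=\theta_0\sin2\pi\phi$. Direct computation gives

$$
\sigma^2+\alpha^2=\frac14,\qquad\int\frac\alpha\sigma\,d\phi=0,\qquad\int\frac{d\phi}\sigma=2\kappa.
$$

For a vector $e$ with fast component $(e_1,e_2)$, formula (7) becomes

$$
e^TU^{\rm eff}e=\frac{e_1^2}{\int\sigma^{-1}d\phi}+e_2^2\int\frac{\sigma^2+\alpha^2}\sigma\,d\phi=\frac{e_1^2}{2\kappa}+\frac{\kappa e_2^2}2.
$$

The i.i.d. value is $(e_1^2+e_2^2)/2$. Finally, $Q_{22}=G=K=-I$, so A3 holds, and $V_x,V_y$ are fixed scalar multiples of $U_{22}^{\rm eff}$. Almost sure convergence is the affine case of Theorem 2.1. ∎

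## A.3 Proofs of Proposition 3.3 and Corollary 3.4

Let $B\in\mathbb R^{r\times d}$ be injective on $S$, and let $L:\mathbb R^r\to S$ be the inverse of $B|_S$. Write $\hat D=BDB^T$, and define $\hat U$ and $\hat A$ likewise. The rows and columns of $D$ lie in $S$, so $D=L\hat DL^T$.

**Ellipticity.** Let $\nu\ne0$ and $f=\nu^TBg^*$. By nondegeneracy, $\sigma_W^2(f)>0$ and $\sigma_Z^2(f)>0$. Suppose that $\sigma_P^2(f)=0$ for a mixture $P$ of $W$ and $Z$, and put $m=N_Pf$. By (3), $f(j)=Pm(i)-Pm(j)$ along every transition $i\to j$ of $P$. These transitions include all those of $W$ or all those of $Z$. Under that sampler $f$ has bounded partial sums, which is a contradiction. So $\hat U_P>0$ for every mixture $P$.

**The rule.** Put $t=1/\lambda$ and define the walls

$$
\Lambda=\{\phi\in\mathbb T^r:\ \phi^{(k)}\in[0,t]\text{ for some coordinate }k\}.
$$

Their volume is at most $rt<\rho$. Choose a smooth $\theta:\mathbb T^r\to[0,1]$ with $\theta=1$ on $\Lambda$ and $\int\theta\,d\phi\le\rho$.

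**The bound.** Let $\hat e=L^Te$ and $\hat E=L^TE_e=\hat e+\nabla\chi_e$. Consider the field $\mathcal I=(2\hat D-\hat A_Z)\hat E$. It is divergence free, by (4) and because $\hat A_Z$ is constant and antisymmetric. On $\Lambda$ it equals $\hat U_Z\hat E$.

Let $F$ have components $F_k=t^{-1}\hat e_k\mathbf 1_{\{\phi^{(k)}\in[0,t]\}}$. Then $F$ vanishes off $\Lambda$, and $\int|F|^2d\phi=\lambda|\hat e|^2$. Also, $F-\hat E$ is the gradient of a periodic Lipschitz function, so it is orthogonal to $\mathcal I$. By the Cauchy–Schwarz inequality,

$$
e^TU^{\rm eff}e=\int\hat E\cdot\mathcal I\,d\phi=\int_\Lambda F^T\hat U_Z\hat E\,d\phi\le\big(\lambda\|\hat U_Z\|\,|\hat e|^2\big)^{1/2}\big(e^TU^{\rm eff}e\big)^{1/2}.
$$

Therefore

$$
U^{\rm eff}\le\lambda\,\|BU_ZB^T\|\,LL^T.\tag{17}
$$

Choose $B$ with $BU_ZB^T=I$. Then $LL^T=U_Z$, which proves Proposition 3.3.

For Corollary 3.4, fix any $B$ that is injective on $S$. Let $W=\mathbf 1\mu^T$, let $Z_0$ be the cyclic permutation matrix, and put $Z_\eta=(1-\eta)Z_0+\eta W$. For $\eta>0$, the transitions of $Z_\eta$ include those of $W$, so $Z_\eta$ is nondegenerate by the argument above.

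By continuity of $N_P$, we have $U_{Z_\eta}\to U_{Z_0}=0$ as $\eta\to0$. The matrices $LL^T$ and $U_W$ both have range $S$. So (17) gives $U^{\rm eff}\le\delta U_W$ for small $\eta$.

The resulting rule takes a shuffled step with conditional probability $(1-\eta)\theta(\phi_n)$. By equidistribution and (F2), the long-run frequency of these steps is at most $\rho$, almost surely on $\Omega^*$. ∎

## A.4 Proof of Theorem 3.5

Sums run over $n_0\le k<n$, and $S_n=\sum\gamma_k\to\infty$. Let $(\cdot,\cdot)$ be the inner product of $L^2(\mu)$, and let $P^\dagger$ be the adjoint of $P$.

For centered $f$, we have $\sigma_P^2(f)=2(f,N_Pf)-(f,f)=\sigma^2_{P^\dagger}(f)$. Applying (3) to $P^\dagger$ therefore gives, for centered $u$,

$$
\big(u,(I-PP^\dagger)u\big)=\sigma_P^2\big((I-P^\dagger)u\big)\ge\sigma_Z^2\big((I-P^\dagger)u\big),\qquad P\in\mathcal P.\tag{18}
$$

The right side is positive for $u\ne0$. So $I-PP^\dagger$ is invertible on centered functions. By compactness, its inverse is bounded uniformly over $\mathcal P$.

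**Step 1: a volume inequality.** Let $f_k(z,i)$ be bounded Borel functions that are centered in $i$ and satisfy $\sup|f_k|\to0$. With $P=P_k[z_k]$, put

$$
u_k=(I-PP^\dagger)^{-1}f_k(z_k,\cdot),\qquad s_k=u_k(\xi_k)-(P^\dagger u_k)(\xi_{k+1}),
$$

$$
J_k=\det\big(I+\Gamma_{k+1}\nabla h(z_k,\xi_{k+1})\big).
$$

Then $\mathbb E[s_k\mid\mathcal F_k]=f_k(z_k,\xi_k)$. Setting finitely many $f_k$ to zero, we may assume $|s_k|\le1/2$. This changes (19) below only by $O(1)$.

Weight the law of $(z_n,\xi_n)$ by $\prod_{k<n}(1+s_k)J_k$. We claim that this weighted law is at most $C\,dz\otimes\mu$, with $C$ independent of $n$. At time $n_0$ this follows from the bounded density. Drawing $\xi_{k+1}$ with weight $1+s_k$ preserves the bound, because

$$
\sum_i\mu_iP_{ij}\big(1+u(i)-P^\dagger u(j)\big)=\mu_j.
$$

For each $j$, the map $z\mapsto z+\Gamma_{k+1}h(z,j)$ is a diffeomorphism, since $\gamma_{k+1}L\le1/2$. Its Jacobian determinant is $J_k$. So updating $z$ with weight $J_k$ also preserves the bound, and the claim follows.

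Integrate $e^{-|z|^2}$ against the weighted law and apply Jensen's inequality. Since $\mathbb E|z_n|^2$ is bounded,

$$
\sum\mathbb E\Big[f_k(z_k,\xi_k)-\big(\tfrac12+o(1)\big)s_k^2\Big]\le-\sum\mathbb E\log J_k+O(1).\tag{19}
$$

**Step 2: averaging.** Let $F_k(z,i)$ be uniformly bounded Borel functions, and let $t\in\mathbb R$. Apply (19) to $f_k=t\gamma_k(F_k-\mu(F_k))$. The terms $s_k^2=O(\gamma_k^2)$ are summable. Also $|\log J_k|\le C\gamma_k$, with $C$ independent of $t$. Divide by $S_n$, let $n\to\infty$, and then let $t\to\pm\infty$. This gives

$$
\sum\gamma_k\,\mathbb EF_k(z_k,\xi_k)=\sum\gamma_k\,\mathbb E\,\mu\big(F_k(z_k,\cdot)\big)+o(S_n).\tag{20}
$$

Since $\beta_k=o(\gamma_k)$ and $z_k\to0$ in probability,

$$
\mathbb E\log J_k=\gamma_{k+1}\,\mathbb E\operatorname{tr}\nabla_yh_2(0,\xi_{k+1})+o(\gamma_k).
$$

By (20), the right side of (19) equals $-S_n\operatorname{tr}Q_{22}+o(S_n)$.

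**Step 3: the test function.** Let $g=h_2(0,\cdot)$, and let $\sigma_Z(\cdot,\cdot)$ be the symmetric bilinear form associated with $\sigma_Z^2$. Define a centered function $q:\Xi\to\mathbb R^{d_2}$ componentwise by requiring $(f,q)=\sigma_Z(f,g)$ for all centered $f$. Then $\mu(gq^T)=\Sigma$.

Let $Y_k=y_k/\sqrt{\gamma_k}$, and let $Y$ have its limit law. For $\psi\in C_c^\infty(\mathbb R^{d_2};\mathbb R^{d_2})$, set

$$
\psi_k(y)=\sqrt{\gamma_k}\,\psi(y/\sqrt{\gamma_k}),\qquad f_k(z,i)=\psi_k(y)\cdot\big((I-P_k[z])q\big)(i).
$$

*The quadratic term.* The function $\mathbb E[s_k^2\mid z_k,\xi_k=i]$ is $O(\gamma_k)$. Its $\mu$-mean is $(u_k,(I-PP^\dagger)u_k)=(u_k,f_k)$. By the definition of $q$, the Cauchy–Schwarz inequality and (18),

$$
(u_k,f_k)=\sigma_Z\big((I-P^\dagger)u_k,\ \psi_k\cdot g\big)\le(u_k,f_k)^{1/2}\big(\psi_k^T\Sigma\psi_k\big)^{1/2}.
$$

So $(u_k,f_k)\le\psi_k^T\Sigma\psi_k$, and (20) gives

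$$
\sum\mathbb Es_k^2\le S_n\,\mathbb E\big[\psi(Y)^T\Sigma\,\psi(Y)\big]+o(S_n).
$$

*The linear term.* We have $\mathbb Ef_k(z_k,\xi_k)=\mathbb E\big[\psi_k(y_k)\cdot(q(\xi_k)-q(\xi_{k+1}))\big]$. Summation by parts turns the sum of these terms into

$$
\sum_{n_0<k<n}\mathbb E\big[(\psi_k(y_k)-\psi_{k-1}(y_{k-1}))\cdot q(\xi_k)\big]+O(1).
$$

Uniformly in $y$, $\psi_k-\psi_{k-1}=O(\sqrt{\gamma_k}/k)$ and $\nabla^2\psi_k=O(\gamma_k^{-1/2})$. Since $h_2$ is Lipschitz and $\mathbb E|z_k|^2\to0$, Taylor's formula gives

$$
\psi_k(y_k)-\psi_{k-1}(y_{k-1})=\gamma_k\nabla\psi(Y_k)\,g(\xi_k)+o(\gamma_k)\quad\text{in }L^1.
$$

By (20), $\sum\mathbb Ef_k(z_k,\xi_k)=S_n\,\mathbb E\operatorname{tr}(\Sigma\nabla\psi(Y))+o(S_n)$.

**Step 4: conclusion.** Divide (19) by $S_n$ and let $n\to\infty$. This gives

$$
\mathbb E\Big[\operatorname{tr}\big(\Sigma\nabla\psi(Y)\big)-\tfrac12\psi(Y)^T\Sigma\,\psi(Y)\Big]\le-\operatorname{tr}Q_{22}.
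$$

Because $Y$ has finite second moments, a smooth cutoff extends this inequality to $\psi(Y)=H(Y-\mathbb EY)$, where $H=(V+\delta I)^{-1}$ and $\delta>0$. Since $HVH\le H$, we obtain

$$
\operatorname{tr}\big(\Sigma(V+\delta I)^{-1}\big)\le-2\operatorname{tr}Q_{22}.
$$

Let $\delta\to0$. As $\Sigma>0$, the matrix $V$ is invertible and $\operatorname{tr}(\Sigma V^{-1})\le-2\operatorname{tr}Q_{22}$.

The Lyapunov equation $Q_{22}V_y^Z+V_y^ZQ_{22}^T+\Sigma=0$ gives $\operatorname{tr}(\Sigma(V_y^Z)^{-1})=-2\operatorname{tr}Q_{22}$. This proves (8). Finally, if $V\le V_y^Z$, then $V^{-1}-(V_y^Z)^{-1}\ge0$, and (8) forces this difference to vanish. ∎

## A.5 Useful Theoretical Results

**(F1) Matrix products** (Fort, 2015, Lemma 5.8). Let $\alpha_j>0$ tend to zero, and let every eigenvalue of $H$ have real part below $-\lambda<0$. Then $\Phi_{n,k}=\prod_{j=k+1}^n(I+\alpha_jH)$ satisfies

$$
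\|\Phi_{n,k}\|\le C\exp\Big(-\lambda\sum_{j=k+1}^n\alpha_j\Big).
$$

We write $\Phi^x$ for the case $(\alpha,H)=(\beta,K)$ and $\Phi^y$ for the case $(\gamma,Q_{22})$. When $b=1$, A3 allows $\lambda>1/2$ for $\Phi^x$. Comparison with integrals then gives a number $t_0>1/2$ such that, for $0\le t\le t_0$,

$$
\|\Phi_{n,k}\|\le C(k/n)^{t_0},\qquad\sum_{k=1}^n\alpha_k\|\Phi_{n,k}\|k^{-t}=O(n^{-t}),\qquad\sum_{k=1}^n\alpha_k^2\|\Phi_{n,k}\|^2=O(\alpha_n).
$$

For $\Phi^y$, the middle bound holds for every $t\ge0$.

**(F2) Azuma–Hoeffding and Borel–Cantelli.** For each $n$, let $(X_{n,k})_k$ be finitely many martingale differences with deterministic bounds $|X_{n,k}|\le c_{n,k}$. Then, almost surely,

$$
\Big|\sum_kX_{n,k}\Big|=O\Big(\big(\log n\sum_kc_{n,k}^2\big)^{1/2}\Big).
$$

**(F3) Stable martingale CLT** (Hall and Heyde, 1980, Corollary 3.1). Let $(X_{n,k})_{k\le n}$ be real martingale differences for a single filtration $(\mathcal F_k)$. Suppose that $|X_{n,k}|\le c_n\to0$ and that $\sum_k\mathbb E[X_{n,k}^2\mid\mathcal F_{k-1}]\to\eta^2$ in probability, where $\eta^2$ is a finite random variable. Then, for every event $\Omega'$,

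$$
\mathbb E\big[\mathbf 1_{\Omega'}\,e^{\mathrm i\sum_kX_{n,k}}\big]\longrightarrow\mathbb E\big[\mathbf 1_{\Omega'}\,e^{-\eta^2/2}\big].
$$

**(F4) Periodic elliptic equations** (Lax–Milgram and elliptic regularity). Let $\mathsf D(\phi)$ be a smooth matrix field on $\mathbb T^r$ with positive definite symmetric part, and let $v$ be a constant vector. For each integer $s\ge0$, the operator $u\mapsto\nabla\cdot(\mathsf D\nabla u)+v\cdot\nabla u$ is an isomorphism between the mean-zero subspaces of $H^{s+2}(\mathbb T^r)$ and $H^s(\mathbb T^r)$. Its inverse therefore depends smoothly on any parameters on which $\mathsf D$ and $v$ depend smoothly.
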